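# The Exact Signal Threshold for Henze–Zirkler Feature Screening in Ultrahigh Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Henze–Zirkler sure independence screening (HZ-SIS) ranks predictors by a kernel statistic computed from normal scores. Xue and Liang (2017) proved its sure screening property for signals of order $n^{-\kappa}$ and $\log p=O(n^\tau)$ with $4\kappa+3\tau<1$. In this paper, we find the weakest signal that can be screened, including its leading constant. We assume continuous marginals, at most $n$ active predictors, a smoothing parameter $1\le\beta\le n^{1/6}$, and $\log p\gg(\log n)^{16}$, with no upper bound on $p$. Above the threshold, HZ-SIS with truncation level $1/(2n)$ retains every active predictor and discards every predictor independent of the response. Below it, no method that retains $p^{o(1)}$ predictors has the sure screening property uniformly. For the default $\beta\asymp n^{1/6}$ and $0<\tau\le1$, the critical exponent has four linear pieces, and it exceeds one when $\tau<1/3$. For this $\beta$ and $\tau<1$, we also show that the original truncation level caps the exponent at $2/3$.

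**Keywords:** Henze–Zirkler Test; Large Deviations; Minimax Optimality; Nonparanormal Transformation; Sure Independence Screening

## 1 Introduction

When the number $p$ of predictors far exceeds the sample size $n$, variable selection usually begins with a marginal screening step. Fan and Lv (2008) formulated the basic requirement, the sure screening property: with probability tending to one, no active predictor is lost. Model-free screening methods were developed by Zhu et al. (2011) and Li et al. (2012), among others. Xue and Liang (2017) combined the nonparanormal transformation (Liu et al., 2009) with the test of Henze and Zirkler (1990). They proved sure screening without moment conditions, for signals of order $n^{-\kappa}$ and $\log p=O(n^\tau)$ with $\tau<(1-4\kappa)/3$.

Wider ranges have since been obtained for other indices. Liu et al. (2022) allowed $\log p=o(n^{1-2\kappa})$ for projection correlation. Mai et al. (2023) proved that normal scores converge uniformly when $\log p=o(n/\log n)$. Recently, Cheng et al. (2026) allowed $\log p=o(n^{1-2\kappa}/\log^2n)$ for a Wasserstein index of normal scores.

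The sharpest related results concern testing. Drton et al. (2020) obtained moderate deviations for degenerate rank statistics with a fixed kernel. Kim and Schrab (2023) obtained optimal separation rates in kernel metrics, which at level $1/p$ correspond to a signal of order $(\log p)/n$. Albert et al. (2022) and Li and Yuan (2024) treated shrinking bandwidths at a fixed level against smooth alternatives.

These results do not determine what HZ-SIS can achieve. Its default smoothing parameter $\beta$ grows like $n^{1/6}$, although the original proof treats it as a constant. Its observations are ranks, and its error level is of order $1/p$. For the default $\beta$, the order $(\log p)/n$ turns out to be too large by a power of $n$.

In this article, we determine the minimax threshold up to a factor $1+o(1)$ for $1\le\beta\le n^{1/6}$ and $\log p\gg(\log n)^{16}$. We show that HZ-SIS attains it when the truncation level is $1/(2n)$ and at most $n$ predictors are active. The copulas need not be smooth or have densities. For the default $\beta$, the critical value of $\kappa$ is as follows.

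| Range of $\tau$ | $(0,\frac13]$ | $[\frac13,\frac23]$ | $[\frac23,\frac56]$ | $[\frac56,1]$ |
|---|---|---|---|---|
| $\kappa^*(\tau)$ | $\frac76-\frac\tau2$ | $\frac43-\tau$ | $2-2\tau$ | $\frac76-\tau$ |

In comparison, the original theorem requires $\kappa<(1-3\tau)/4$, and the order $(\log p)/n$ corresponds to $\kappa=1-\tau$.

Section 2 describes the method and establishes the threshold. Section 3 evaluates the threshold, and Section 4 examines the original truncation level. Section 5 is a short discussion. The longer proofs are in the Appendices.

## 2 Optimal Feature Screening

### 2.1 The Henze–Zirkler index

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$. All marginals are continuous, and the dependence among predictors is arbitrary. Let $D$ index the predictors on which the conditional law of $Y$ depends. Let $D^+$ index those that are not marginally independent of $Y$.

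Write $L=\log p$ and $\ell=\log n$. Let $\gamma$, $\phi$ and $\Phi$ be the standard normal law, density and distribution function. Positive constants $c,C$ may change from line to line.

For $\beta\ge 1$, define $\psi(x)\in L^2(\mathbb R)$ and $\xi(x,y)\in L^2(\mathbb R^2)$ by
$$\psi(x)(s)=(2\beta^2/\pi)^{1/4}e^{-\beta^2(s-x)^2},\qquad \xi(x,y)=\psi(x)\otimes\psi(y),$$
and put $m=\int\psi\,d\gamma$. Then $\langle\psi(x),\psi(x')\rangle=g(x-x')$, where $g(v)=e^{-\beta^2v^2/2}$. Also
$$\|\psi\|=1,\quad\|\psi'\|=\beta,\quad\|\psi''\|=\sqrt3\beta^2,\quad \langle m,\psi(x)\rangle=\frac{e^{-\beta^2x^2/(2+2\beta^2)}}{\sqrt{1+\beta^2}}\le\frac1\beta. \tag{1}$$

Let $\mathcal Q$ be the set of laws on $\mathbb R^2$ with both marginals $\gamma$, and put
$$\omega(Q)=\Big\|\int\xi\,dQ-m\otimes m\Big\|^2 .$$
The signal of $X_k$ is $\omega_k=\omega(Q_k)$, where $Q_k$ is the law of $(\Phi^{-1}(F_k(X_k)),\Phi^{-1}(F_y(Y)))$ and $F_k,F_y$ are the marginal distribution functions.

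To estimate $\omega_k$, replace $F_k$ and $F_y$ by the empirical distribution functions clipped to $[\delta,1-\delta]$. This gives scores $\hat Z_1,\dots,\hat Z_n\in\mathbb R^2$ and the statistic
$$\tilde\omega_k(\delta)=\Big\|\frac1n\sum_i\xi(\hat Z_i)-m\otimes m\Big\|^2 .$$
Expanding the square with (1) gives exactly statistic (2) of Xue and Liang (2017). Their defaults are
$$\beta=(1.25n)^{1/6}/\sqrt2,\qquad\delta=\tfrac14n^{-1/4}(\pi\log n)^{-1/2}. \tag{2}$$
We write $\tilde\omega_k$ for $\tilde\omega_k(1/(2n))$. At this level only the largest rank is truncated.

### 2.2 Theoretical properties

We first define the threshold. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\psi(X)$ for $X\sim\gamma$, and let $S=\sum_j\lambda_j^2$.

The uncentered operator has eigenvalues $(1-B)B^j$, $j\ge0$, where $1-B=2/(1+\sqrt{1+4\beta^2})$ (Rasmussen and Williams, 2006, Section 4.3.1). Centering subtracts a rank-one operator, so by interlacing
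$$(1-B)B^j\le\lambda_j\le(1-B)B^{j-1}. \tag{3}$$
Thus $\lambda_1\asymp S\asymp1/\beta$. If $\beta\to\infty$, then $\lambda_1\sim1/\beta$ and $S\sim1/(2\beta)$.

Let $I(Q)=\mathrm{KL}(Q\,\|\,\gamma^2)$ be the mutual information, where $\gamma^2=\gamma\otimes\gamma$. Define
$$K(\theta)=\sum_{i,j}\{-\tfrac12\log(1-2\theta\lambda_i\lambda_j)-\theta\lambda_i\lambda_j\},$$
$$\Gamma(t)=\inf_{0<\theta<1/(2\lambda_1^2)}\frac{t+K(\theta)}\theta,\qquad\Omega(h)=\sup\{\omega(Q):Q\in\mathcal Q,\ I(Q)\le h\}.$$
The threshold is
$$\rho_n=\begin{cases}\Gamma(L)/n,&L\le\sqrt n,\\ \Omega(L/n),&L>\sqrt n.\end{cases}$$
The two expressions are asymptotically equal near $L=\sqrt n$, by Theorem 2(b) below.

Since $\theta^2S^2\le K(\theta)\le\theta^2S^2/(1-2\theta\lambda_1^2)$, we have, as in Laurent and Massart (2000),
$$\max(2S\sqrt t,\,2\lambda_1^2t)\le\Gamma(t)\le2S\sqrt t+2\lambda_1^2t. \tag{4}$$
Both $\Gamma$ and $\Omega$ are nondecreasing, and for $a\ge1$,
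$$\Gamma(at)\le a\Gamma(t),\qquad\Omega(ah)\le a^2\Omega(h). \tag{5}$$
The first inequality uses $K\ge0$. For the second, replacing $Q$ by $a^{-1}Q+(1-a^{-1})\gamma^2$ divides $\omega$ by $a^2$ and divides $I$ by at least $a$.

We use two conditions.

**(C1)** $1\le\beta\le n^{1/6}$.

**(C2)** $L/(\log n)^{16}\to\infty$.

Condition (C1) covers every fixed $\beta\ge1$ and the default in (2). Condition (C2) covers $p=\exp(n^\tau)$ for every $\tau>0$.

The main theorem rests on three lemmas, proved in Appendices A–C. The first controls the statistic under arbitrary dependence. For the default $\beta$, its additive error is much smaller than $1/n$.

**Lemma 1.** *Under (C1), for large $n$ and every law of $(X_k,Y)$ with continuous marginals, with probability at least $1-Cn^{-2}$,*
$$\Big|\tilde\omega_k-\frac1n-\omega_k\Big|\le C\Big(\frac{\omega_k}{\ell}+\frac{\ell^8}{n\beta}\Big).$$
*The constants are absolute.*

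**Lemma 2.** *Assume (C1) and (C2). For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$ and every $k\notin D^+$,*
$$P\{\tilde\omega_k>1/n+(1+\varepsilon)\rho_n\}\le e^{-(1+c_\varepsilon)L}.$$

**Lemma 3.** *Assume (C1) and (C2), and let $0<\varepsilon<1$. There are $c_\varepsilon>0$ and mixtures $M_n$ of laws $Q^n$, with $Q\in\mathcal Q$ and $\omega(Q)\ge(1-\varepsilon)\rho_n$, such that, uniformly over measurable functions $0\le\mathcal T\le1$,*
$$\int\mathcal T\,dM_n\le e^{(1-c_\varepsilon)L}\int\mathcal T\,d(\gamma^2)^n+o(1).$$

**Theorem 1.** *Assume (C1) and (C2), and fix $0<\varepsilon<1$.*

*(i) Let $\hat D=\{k:\tilde\omega_k>1/n+(1+\varepsilon/2)\rho_n\}$. Uniformly over all laws with $|D|\le n$ and $\min_{k\in D}\omega_k\ge(1+\varepsilon)\rho_n$,*
$$P(D\subseteq\hat D\subseteq D^+)\ge1-O(1/n).$$
*On this event, the $d$ largest statistics include all of $D$ whenever $|D^+|\le d$.*

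*(ii) Let $\check D$ be any screening rule, possibly randomized, with $|\check D|\le d$ and $\log d=o(L)$. There is a sequence of laws with $D=D^+=\{k\}$ and $\omega_k\ge(1-\varepsilon)\rho_n$ under which $P(D\subseteq\check D)\to0$.*

*Proof.* (i) If $L\le\sqrt n$, then $n\beta\rho_n\ge c\sqrt L$ by (4). If $L>\sqrt n$, then $\rho_n\ge\Omega(n^{-1/2})\ge c\beta^{-2}n^{-1/2}$ by (15) in Appendix D. In both cases,
$$\ell^8/(n\beta)=o(\rho_n). \tag{6}$$
By Lemma 1, the probability of missing an active predictor is at most $C|D|n^{-2}$. By Lemma 2, the probability of selecting a predictor outside $D^+$ is at most $pe^{-(1+c)L}=e^{-cL}$.

(ii) When all $p+1$ variables are independent standard normal, some $k$ satisfies $P(k\in\check D)\le d/p$. Let $\mathcal T$ be the conditional probability of this event given the observations of $(X_k,Y)$.

Now draw those observations from $M_n$, keeping the other predictors independent standard normal. Lemma 3 gives $P(k\in\check D)\le de^{-c_\varepsilon L}+o(1)\to0$. Some component of the mixture has selection probability no larger than this average. ∎

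The usual size $d=[n/\log n]$ is covered by part (ii). If $D^+=D$, as under partial orthogonality, part (i) gives exact recovery of $D$.

## 3 Explicit Forms of the Threshold

Let $\mathcal E(a)=\operatorname{erf}(\sqrt2\operatorname{erf}^{-1}a)$ for $0\le a<1$, and $\mathcal E(1)=1$. This function is increasing and concave, and $\mathcal E(a)\sim\sqrt2a$ as $a\to0$.

**Theorem 2.** *Assume (C1) and (C2).*

*(a) If $L\ll\beta^2$, then $\rho_n\sim\sqrt L/(n\beta)$.*

*(b) If $\beta^2\ll L\ll n/\beta^2$, then $\rho_n\sim2\lambda_1^2L/n$.*

*(c) If $\beta\to\infty$ and $n/\beta^2\ll L\ll n(\log\beta)/\beta$, then*
$$\rho_n\sim\Big\{\frac{L}{n\log(L\beta^2/n)}\Big\}^2.$$

*(d) If $\beta\to\infty$ and $L\gg n(\log\beta)/\beta$, then*
$$\rho_n\sim\frac1{2\beta}\,\mathcal E\Big(\min\Big\{1,\frac L{n\log\beta}\Big\}\Big).$$

The proof is in Appendix D. The hardest dependence to detect is different in each case:

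- In (a), it is a weak random perturbation in many directions.
- In (b), it is a perturbation along the leading eigenfunction.
- In (c), it is a small cluster of observations.
- In (d), it is a subpopulation with an almost exact monotone relation.

Suppose now that $\beta\asymp n^{1/6}$ and $L\asymp n^\tau$ with $0<\tau\le1$. Then
$$\rho_n=n^{-\kappa^*(\tau)+o(1)},$$
with $\kappa^*$ as tabulated in Section 1. The endpoint $\tau=1/3$ follows from (4), and the endpoint $\tau=2/3$ from the monotonicity of $\Omega$.

For example, at $\tau=1/10$ the original theorem requires $\kappa<7/40$. Theorem 1 allows every $\kappa<67/60$, and this bound cannot be raised.

## 4 Screening with the Default Truncation

We first give a coarser bound that permits heavier truncation and any number of active predictors.

**Proposition 1.** *For $\beta\ge1$, $1/(2n)\le\delta<1/2$ and $t\ge1$,*
$$P\Big\{\big|\sqrt{\tilde\omega_k(\delta)}-\sqrt{\omega_k}\big|>C\big(\beta\sqrt{t/n}+\delta\big)\Big\}\le4e^{-t}.$$

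Take $t=2L$ with $L\to\infty$, and suppose $\min_{k\in D}\omega_k\ge2cn^{-\kappa}$. The original rule $\{k:\tilde\omega_k(\delta)>cn^{-\kappa}\}$ then has the sure screening property whenever $\beta^2L/n+\delta^2=o(n^{-\kappa})$. With the defaults (2), this holds for $\kappa\le1/2$ and $\tau<2/3-\kappa$, which contains the original range.

The next theorem gives the exact exponent of the default procedure.

**Theorem 3.** *Take $\beta$ and $\delta$ as in (2), and let $L\asymp n^\tau$ with $0<\tau<1$. Let $\hat D$ index the $d=[n/\log n]$ largest values of $\tilde\omega_k(\delta)$, with ties broken at random. Consider the infimum of $P(D\subseteq\hat D)$ over laws with $|D^+|\le d$ and $\min_{k\in D}\omega_k\ge n^{-\kappa}$. It tends to one if $\kappa<\min\{\kappa^*(\tau),2/3\}$, and to zero if $\kappa>\min\{\kappa^*(\tau),2/3\}$.*

Both results are proved in Appendix E. The default truncation therefore loses a power of $n$ for every $\tau<2/3$.

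## 5 Discussion

Under (C1) and (C2), lowering the truncation level to $1/(2n)$ makes HZ-SIS asymptotically minimax, including the constant. The change costs no computation and requires no tail condition.

The optimality is relative to the index $\omega_k$ at the chosen $\beta$. It does not compare different indices or identify a best $\beta$. As with other marginal methods, inactive predictors that depend on $Y$ may be retained. We have not optimized the exponent 16 in (C2), and we do not determine the exact threshold for polynomial $p$ or for $\beta\gg n^{1/6}$.

## Appendix A Proof of Lemma 1

By rank invariance, we may assume that $Z_i=(X_i,Y_i)$ are independent with law $Q\in\mathcal Q$. Drop the index $k$ and put
$$U=\int\xi\,dQ,\qquad\mu=U-m\otimes m,\qquad\nu=\frac1{n\beta},$$
$$N=\frac1n\sum_i\xi(Z_i)-U,\qquad\hat A=\frac1n\sum_i\xi(\hat Z_i)-m\otimes m.$$
Then $\omega=\|\mu\|^2$ and $\tilde\omega=\|\hat A\|^2$. In this appendix, bounds on random quantities hold with probability $1-O(n^{-2})$, uniformly in $Q$ and $\beta$.

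We use two published inequalities.

*Bernstein's inequality* (Pinelis, 1994). Let $V_i$ be independent centered elements of a Hilbert space with $\|V_i\|\le b$ and $E\|V_i\|^2\le v$. Then $\|n^{-1}\sum V_i\|\le C(\sqrt{vt/n}+bt/n)$ with probability at least $1-2e^{-t}$.

*Decoupling* (de la Peña and Montgomery-Smith, 1995). For a Banach-valued kernel $H$ and an independent copy $(Z_i')$ of the sample,
$$P\Big\{\Big\|\sum_{i\ne j}H(Z_i,Z_j)\Big\|>Ct\Big\}\le CP\Big\{\Big\|\sum_{i\ne j}H(Z_i,Z_j')\Big\|>t\Big\}.$$
To bound a full double sum, it therefore suffices to bound the decoupled full sum and the diagonals of both sums.

We also need an expansion of $\chi=\psi\circ\Phi^{-1}$. For $u,v\in(0,1)$ and $\bar u=\min(u,1-u)$,
$$\|\chi(v)-\chi(u)\|\le\frac{C\beta|v-u|}{\bar u},\qquad\|\chi(v)-\chi(u)-\chi'(u)(v-u)\|\le\frac{C\beta^2(v-u)^2}{\bar u^2}. \tag{7}$$
Indeed, (1) and $\phi(x)\asymp(1+|x|)\Phi(-|x|)$ give $\|\chi'(u)\|\le C\beta/\bar u$ and $\|\chi''(u)\|\le C\beta^2/\bar u^2$. Taylor's theorem proves (7) when $|v-u|\le\bar u/2$. Otherwise it follows from $\|\chi\|=1$.

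**Step 1: the sampling error.** By (1),
$$v_*:=\sup_z\langle\xi(z),U\rangle\le\min(1/\beta,\ \beta^{-2}+\sqrt\omega).$$
The operator $E\{\xi(Z)\otimes\xi(Z)\}$ has the same norm as the integral operator on $L^2(Q)$ with kernel $\langle\xi(z),\xi(z')\rangle$. By Schur's test this norm is at most $v_*$. Bernstein's inequality gives $\|N\|\le C\sqrt{\ell/n}$ and, for each fixed $a$,
$$|\langle N,a\rangle|\le C\|a\|\big(\sqrt{v_*\ell/n}+\ell/n\big)\le C\|a\|\sqrt{\ell\nu}. \tag{8}$$

View $\|N\|^2$ as a double sum. Its diagonal is $1/n+O(\nu)$, because $\|\xi(z)-U\|^2=1+O(v_*)$. The decoupled diagonal is a centered sum of size $O(\sqrt\ell\,n^{-3/2})$. The decoupled full sum $\langle N,N'\rangle$ is bounded by the first inequality in (8), conditionally on $N'$. Since $\sqrt{v_*}\le2/\beta+\beta\sqrt\omega$ and $\beta/n\le\sqrt\nu$, we obtain
$$\big|\|N\|^2-1/n\big|\le C\ell(\nu+\sqrt{\omega\nu}). \tag{9}$$

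**Step 2: linearizing the ranks.** Define $T\le\sqrt{2\ell}$ by $\Phi(-T)=\ell^5\beta^2/n$, and put $\phi_T(x)=\max\{\phi(x),\phi(T)\}$. Then $\phi_T\ge c\ell^5\beta^2/n$ and $\int\phi_T^{-1}d\gamma\le C\sqrt\ell$.

Let $\gamma_n$ and $\hat F$ be the empirical law and distribution function of the $X_i$. Put $e_1=(\hat F-\Phi)/\phi_T$, and define $e_2$ in the same way from the $Y_i$.

Apply Bernstein's inequality to all intervals with endpoints among the quantiles $\Phi^{-1}(j/n)$. Bracketing then gives, simultaneously for all intervals $\mathcal I$,
$$|\gamma_n(\mathcal I)-\gamma(\mathcal I)|\le C\big(\sqrt{\ell\gamma(\mathcal I)/n}+\ell/n\big). \tag{10}$$
It follows that
$$e_1(x)^2\le\frac{C\ell}{n\phi_T(x)}\le\frac C{\ell^4\beta^2},\qquad\frac1n\sum_i\frac1{\max\{\Phi(-|X_i|),\Phi(-T)\}}\le C\ell. \tag{11}$$
The last bound is obtained by splitting the values of $\Phi(-|X_i|)$ into dyadic ranges.

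Observations in $[-T,T]^2$ are not truncated. For these, (7) and (10) show that
$$\xi(\hat Z_i)-\xi(Z_i)-e_1(X_i)\partial_x\xi(Z_i)-e_2(Y_i)\partial_y\xi(Z_i)$$
has norm at most $C\beta^2\ell n^{-1}\{1/\Phi(-|X_i|)+1/\Phi(-|Y_i|)\}$. There are at most $C\ell^5\beta^2$ other observations, and for each of them the norm is at most $C$.

Next we replace the average of the linear terms by an integral. Put
$$c(x',x)=\frac{1\{x'\le x\}-\Phi(x)}{\phi_T(x)},\qquad\Xi(x')=\int c(x',x)\partial_x\xi(z)\,dQ(z),$$
$$\Lambda_1=\frac1n\sum_j\Xi(X_j)=\int e_1(x)\partial_x\xi(z)\,dQ(z).$$
The replacement error is $n^{-2}\sum_{i,j}H(Z_i,Z_j)$ with $H(z,z')=c(x',x)\partial_x\xi(z)-\Xi(x')$.

Since $\|H(z,z')\|\le\beta/\phi_T(x)+C\beta\sqrt\ell$, both diagonals are $O(\beta\ell/n)$ by (11). Condition on a second sample satisfying (11). The decoupled sum is then an average of centered terms with norm at most $C$ and second moment at most $C\beta^2\ell^{3/2}/n$. It is therefore $O(\beta\ell^2/n)$.

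Defining $\Lambda_2$ symmetrically, we conclude that
$$\hat A=\mu+N+\Lambda_1+\Lambda_2+R,\qquad\|R\|\le C\ell^5\beta^2/n. \tag{12}$$

**Step 3: the size of the linear term.** We claim that
$$\|\Lambda_1\|^2\le C(\omega/\ell^2+\ell^7\nu). \tag{13}$$
If $\beta\le\ell^2$, this follows from $\|\Lambda_1\|\le\beta\int|e_1|\,d\gamma\le C\beta\sqrt{\ell/n}$. Suppose $\beta>\ell^2$. As a function of $(s,t)$,
$$\Lambda_1(s,t)=-e_1(s)\partial_sU(s,t)+\int\{e_1(x)-e_1(s)\}\psi'(x)(s)\,\psi(y)(t)\,dQ(x,y).$$

A Gaussian integral gives $m(s)^2\le C\beta^{-1}\exp(-2s^2/3)$ and $|m'(s)|\le|s|m(s)$. Hence $\int(m^2+m'^2)/\phi\le C/\beta$.

Let $\Delta$ be the difference between the characteristic functions of $Q$ and $\gamma^2$, so that $|\Delta|\le2$. For $W\sim N_2(0,\beta^2I_2)$, Plancherel's identity gives $\omega=E|\Delta(W)|^2$ and $\|\partial_s\mu\|^2=E\{W_1^2|\Delta(W)|^2\}$. Splitting at $|W_1|=5\beta\sqrt\ell$ yields $\|\partial_s\mu\|^2\le25\beta^2\ell\omega+n^{-5}$. Since $U=\mu+m\otimes m$, (11) now gives
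$$\|e_1\partial_sU\|^2\le C(\omega/\ell^3+\ell\nu).$$

For the integral, put $r=4\sqrt\ell/\beta$. The part with $|x-s|>r$ has norm at most $C\beta\|e_1\|_\infty\exp(-\beta^2r^2/2)\le Cn^{-8}$.

The function $\log\phi_T$ is $T$-Lipschitz, and $rT\le1$. For $|x-s|\le r$, (10) and (11) therefore give
$$|e_1(x)-e_1(s)|^2\le C\Big\{\frac{\ell r+\ell r^2T^2}{n\phi_T(s)}+\frac{\ell^2}{n^2\phi_T(s)^2}\Big\}\le\frac{C\ell^{3/2}}{n\beta\phi_T(s)}.$$
In this range $|\psi'(x)(s)|\le8\beta\sqrt\ell\,\psi(x)(s)$. The remaining part thus has squared norm at most
$$\frac{C\beta\ell^{5/2}}n\iint\frac{U(s,t)^2}{\phi_T(s)}\,ds\,dt\le\frac{C\beta\ell^{5/2}}n\Big\{\frac\omega{\phi(T)}+\frac1{\beta^2}\Big\}.$$
This proves (13).

**Step 4: the cross term.** Write $\langle N,\Lambda_1\rangle=n^{-2}\sum_{i,j}\langle\xi(Z_i)-U,\Xi(X_j)\rangle$. By (8) and (13), the decoupled sum is $O(\sqrt{\omega\nu}+\ell^4\nu)$.

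For the diagonals, note that for all $z_0$ and $x'$,
$$|\langle\xi(z_0),\Xi(x')\rangle|\le w(z_0):=\int\frac{|g'(x-x_0)|\,g(y-y_0)}{\phi_T(x)}\,dQ(z)\le\int|g'|=2.$$
We have $|g'|\le4\beta\sqrt\ell\,(g+n^{-8})$ and $\langle\xi(z),U\rangle\le\sqrt\omega+\beta^{-1}\langle\psi(x),m\rangle$. Also $\int\langle\psi(x),m\rangle\,dx=\sqrt{2\pi}/\beta$. Together these give
$$\int w\,dQ\le C\ell(1/\beta+\beta\sqrt\omega).$$
By Bernstein's inequality, $n^{-1}\sum w(Z_i)\le2\int w\,dQ+C\ell/n$. Both diagonals are therefore $O\{\ell(\nu+\sqrt{\omega\nu})\}$, and
$$|\langle N,\Lambda_1\rangle|\le C(\ell\sqrt{\omega\nu}+\ell^4\nu).$$
Steps 3 and 4 apply equally to $\Lambda_2$.

**Step 5: conclusion.** Put $V=\Lambda_1+\Lambda_2+R$. By (12),
$$\tilde\omega-\omega-\|N\|^2=2\langle\mu,N\rangle+2\langle N,\Lambda_1+\Lambda_2\rangle+2\langle N,R\rangle+2\langle\mu,V\rangle+\|V\|^2.$$
Since $\beta^3\le\sqrt n$, we have $\|N\|\|R\|\le C\ell^6\nu$ and $\|R\|^2\le C\nu$. Apply (8), (9), (13) and Step 4, together with $\ell^{7/2}\sqrt{\omega\nu}\le\omega/\ell+\ell^8\nu$. This proves the lemma. ∎

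## Appendix B Proof of Lemma 2

**Reduction to a conditional expectation.** Here $Q=\gamma^2$. Let $J=\lceil20\beta\ell\rceil$, and let $\Pi$ project onto the first $J$ eigenvectors of the covariance of $\psi(X)$. By (3), $\sum_{j>J}\lambda_j\le B^J\le n^{-10}$. Define
$$\zeta(x,y)=\Pi(\psi(x)-m)\otimes\Pi(\psi(y)-m),\qquad A=\frac1n\sum_i\zeta(Z_i).$$
The vector $\zeta$ lies in a space of dimension $J^2$, is centered, and has norm at most 2. Its covariance $\Sigma$ has eigenvalues $\lambda_i\lambda_j$ for $i,j\le J$, and $\operatorname{tr}\Sigma\le1$.

Let $\pi(r)$ be the $Y$-rank of the observation with $X$-rank $r$. The permutation $\pi$ and the two vectors of order statistics are mutually independent. As in the classical construction of exact scores (Hájek and Šidák, 1967),
$$A^*:=E(A\mid\pi)=\frac1n\sum_r\Pi(\psi_r-m)\otimes\Pi(\psi_{\pi(r)}-m),\qquad\psi_r=E\psi(X_{(r)}).$$

The variable $\Phi(X_{(r)})$ has mean $u_r=r/(n+1)$ and variance at most $\bar u_r/n$. The score of rank $r$ is $\Phi^{-1}(v_r)$ with $|v_r-u_r|\le1/n$. Hence (7) gives $\|\psi_r-\chi(v_r)\|\le C\beta^2/(n\bar u_r)$.

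Moreover, $n^{-1}\sum\psi_r=m$, and $n^{-1}\sum\|(1-\Pi)(\psi_r-m)\|\le n^{-5}$ by Jensen's inequality. Summing over $r$ gives the deterministic bound
$$\|\hat A-A^*\|\le C\beta^2\ell/n.$$
By (6), $\beta^2\ell n^{-3/2}$ and $(\beta^2\ell/n)^2$ are both $o(\rho_n)$. It therefore suffices to show, for small $\varepsilon$, that
$$P\{\|A^*\|^2>1/n+(1+C\varepsilon)\rho_n\}\le e^{-(1+\varepsilon/2)L}.$$

**The case $L\le\sqrt n$.** Let $K_J$ be the sum defining $K$, restricted to $i,j\le J$. For $t\in[L/2,2L]$, let $\theta$ minimize $\{t+K_J(\theta)\}/\theta$. Let $G$ be the minimum, and put $G_0=\min(1,G)$.

The omitted products $\lambda_i\lambda_j$ sum to at most $2n^{-10}$, so $\Gamma(t)-n^{-9}\le G\le\Gamma(t)$. The first-order condition is $G=K_J'(\theta)$. The power series of $K_J$ shows that $\theta K_J'\ge2K_J$, so
$$\theta G=t+K_J(\theta)\le2t.$$
By (4), it follows that $\theta\le C\min(\beta\sqrt L,\beta^2)\le C\beta^2G_0$. Consequently
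$$\theta(1+G)\le C(J^2+L),\qquad\frac{\theta(J^2+L)}{nG_0^2}\le\frac{C(\beta^5\ell^2+\beta^2L+\beta^3\sqrt L)}n\to0. \tag{14}$$

Now take $t=(1+\varepsilon)L$, and set
$$R=\sqrt{2J^2}+\sqrt{2\theta(1+G)},\quad\eta=2R\sqrt{2\theta/n},\quad\theta'=\frac\theta{1+\eta},\quad r^2=\frac{(1+\eta)(1+G)}n.$$
By (14), $\eta=o(G_0)$. Hence $r^2\le1/n+(1+2\varepsilon)\rho_n$ by (5).

For a standard Gaussian vector $W$ of dimension $J^2$, define
$$\Psi(a)=E\big[\exp(\sqrt{2\theta'n}\,\langle W,a\rangle)\,1\{\|W\|\le R\}\big].$$
If $\|a\|=r$, completing the square gives
$$\Psi(a)=e^{\theta(1+G)}P(\|W+\sqrt{2\theta'n}\,a\|\le R)\ge\tfrac12e^{\theta(1+G)}.$$
Since $\Psi$ is even and convex, the lower bound also holds for $\|a\|\ge r$.

For fixed $W$ with $\|W\|\le R$, the function $f=\sqrt{2\theta'/n}\,\langle W,\zeta\rangle$ is centered and satisfies $|f|\le\eta\le1$. Thus
$$(Ee^f)^n\le\exp\{n(1+\eta)Ef^2/2\}=\exp(\theta\langle W,\Sigma W\rangle).$$
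Jensen's inequality gives
$$E\Psi(A^*)\le E\Psi(A)\le\det(1-2\theta\Sigma)^{-1/2}\le e^{K_J(\theta)+\theta}.$$
By Markov's inequality, $P(\|A^*\|\ge r)\le2e^{K_J(\theta)-\theta G}=2e^{-t}$.

**The case $L>\sqrt n$.** We adapt the conditioning argument of Csiszár (1984). Let $r^2=(1+\varepsilon)^3\rho_n$ and fix a unit vector $v$. Suppose that the event $\mathcal A=\{\langle v,A^*\rangle\ge r\}$ has positive probability.

This event is symmetric in the observations, so all $Z_i$ have the same conditional law $Q_v$ given $\mathcal A$. It is also independent of the order statistics, so both marginals of $Q_v$ are exactly $\gamma$.

The vector $\int\zeta\,dQ_v=E(A\mid\mathcal A)=E(A^*\mid\mathcal A)$ is an orthogonal projection of $\int\xi\,dQ_v-m\otimes m$. Hence, by (5),
$$\omega(Q_v)\ge r^2>\Omega\{(1+\varepsilon)L/n\}.$$
Relative entropy with respect to a product law is superadditive, so
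$$-\log P(\mathcal A)=\mathrm{KL}\{P(\cdot\mid\mathcal A)\,\|\,P\}\ge nI(Q_v)>(1+\varepsilon)L.$$

Take a union bound over an $\varepsilon$-net of the unit sphere, of size at most $(3/\varepsilon)^{J^2}=e^{o(L)}$. This gives $P\{\|A^*\|\ge r/(1-\varepsilon)\}\le e^{-(1+\varepsilon/2)L}$. ∎

## Appendix C Proof of Lemma 3

It suffices to obtain $\omega(Q)\ge(1-C\varepsilon)\rho_n$ for small $\varepsilon$.

**The case $L\le\sqrt n$.** We use a Gaussian prior, following the theory of minimax quadratic tests (Ermakov, 1991; Ingster and Suslina, 2003). Keep the definitions of $\zeta,A,\Sigma,\theta,G,G_0$ from Appendix B, now with $t=(1-6\varepsilon)L$. Let
$$b\sim N\big(0,\tfrac{2\theta}n(1-2\theta\Sigma)^{-1}\big),\qquad f_b=\langle b,\zeta\rangle,\qquad V_b=n\langle b,\Sigma b\rangle.$$
Since $G=K_J'(\theta)$,
$$E\,n\|\Sigma b\|^2=G,\qquad EV_b=2\theta(\operatorname{tr}\Sigma+G),\qquad E\|b\|^2=\frac{2\theta}n(J^2+EV_b).$$

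The ratio $n\|\Sigma b\|^2/G$ is a convex combination of independent $\chi_1^2$ variables. It lies within $\varepsilon$ of one with probability at least some $c(\varepsilon)>0$. To see this, require each variable with weight above $\varepsilon^2/16$ to lie within $\varepsilon/2$ of one. There are at most $16/\varepsilon^2$ such variables, and Chebyshev's inequality handles the rest.

By Markov's inequality, there is therefore a set $\mathcal B$ of prior probability at least $c(\varepsilon)/2$ on which
$$\big|n\|\Sigma b\|^2-G\big|\le\varepsilon G,\qquad V_b\le C_\varepsilon EV_b,\qquad\|b\|^2\le C_\varepsilon E\|b\|^2.$$
Put $\eta=\sup_{b\in\mathcal B}\|f_b\|_\infty$. By (14), $\eta=o(G_0)$, and $\eta V_b=o(\theta G)=o(L)$ uniformly on $\mathcal B$.

The function $f_b$ integrates to zero in each variable. Thus for $b\in\mathcal B$, the law $Q_b=(1+f_b)\gamma^2$ belongs to $\mathcal Q$, and
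$$\omega(Q_b)=\|\Sigma b\|^2\ge(1-8\varepsilon)\rho_n.$$
Let $M_n$ be the mixture of the $Q_b^n$ under the prior conditioned on $\mathcal B$.

Uniformly over $b\in\mathcal B$, the following two inequalities hold with $Q_b^n$-probability tending to one:
$$\prod_i\{1+f_b(Z_i)\}\le\exp\{n\langle b,A\rangle-V_b/2+\varepsilon L\},\qquad n\|A\|^2-\operatorname{tr}\Sigma\le(1+2\varepsilon)G.$$

For the first, use $\log(1+f)\le f-(1-\eta)f^2/2$. The sum $\sum f_b(Z_i)^2$ has mean at least $(1-\eta)V_b$ and variance at most $2\eta^2V_b=o(L)$, so Chebyshev's inequality applies.

For the second, $\zeta$ has mean $\Sigma b$ and covariance at most $(1+\eta)\Sigma$ under $Q_b$. Hence $E\,n\|A\|^2\le n\|\Sigma b\|^2+(1+\eta)\operatorname{tr}\Sigma$. Expand $n\|A\|^2$ about $\Sigma b$. The linear, diagonal and off-diagonal terms have variances $O(\lambda_1^2G)$, $O(1/n)$ and $O(S^2)$. Each is $o(G^2)$ by (4).

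Finally, integration over the unconditioned prior gives
$$E_b\exp\{n\langle b,A\rangle-V_b/2\}=\exp\{\theta(n\|A\|^2-\operatorname{tr}\Sigma)-K_J(\theta)\}.$$
Under the second inequality, this is at most $\exp(t+4\varepsilon L)$. Therefore
$$\int\mathcal T\,dM_n\le\frac2{c(\varepsilon)}e^{(1-\varepsilon)L}\int\mathcal T\,d(\gamma^2)^n+o(1).$$

**The case $L>\sqrt n$.** By (5), some $Q\in\mathcal Q$ has $I(Q)\le(1-2\varepsilon)L/n$ and $\omega(Q)\ge(1-5\varepsilon)\rho_n$.

Divide each axis into $n^2$ intervals of equal $\gamma$-mass, and average $dQ/d\gamma^2$ over each product cell. The resulting law $Q'\in\mathcal Q$ has density $q\le n^2$, and $I(Q')\le I(Q)$ by Jensen's inequality.

Couple $Q$ and $Q'$ within cells. The bounded intervals have total length $O(\sqrt\ell)$, and $\psi$ is $\beta$-Lipschitz with norm one. Hence
$$|\sqrt{\omega(Q')}-\sqrt{\omega(Q)}|\le C\beta\sqrt\ell/n^2=o(\sqrt{\rho_n}).$$

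For $0\le q\le n^2$ we have $q\log^2q\le C\ell(q\log q-q+1)$. Under $M_n=(Q')^n$, the log likelihood ratio therefore has mean at most $(1-2\varepsilon)L$ and variance at most $C\ell L=o(L^2)$. It is at most $(1-\varepsilon)L$ with probability tending to one, which proves the lemma. ∎

## Appendix D Proof of Theorem 2

**Parts (a) and (b).** For $L\le\sqrt n$, both follow from (3) and (4). It remains to show that
$$\Omega(h)\sim2\lambda_1^2h\qquad\text{when }h\beta^2\to0. \tag{15}$$
For a unit vector $v$, let $f=\langle v,(\psi(x)-m)\otimes(\psi(y)-m)\rangle$. Then $|f|\le2$, $\int f\,d\gamma^2=0$ and $\int f^2d\gamma^2\le\lambda_1^2$.

If $I(Q)\le h$ and $0<t\le1/2$, the entropy inequality gives
$$t\int f\,dQ\le h+\log\int e^{tf}d\gamma^2\le h+(1+2t)t^2\lambda_1^2/2.$$
Taking $t=\sqrt{2h}/\lambda_1$ and the supremum over $v$ proves the upper bound.

For the lower bound, take $v$ to be the leading eigenvector and $Q=(1+tf)\gamma^2$. Then $\omega(Q)=t^2\lambda_1^4$ and $I(Q)=\{1+O(t)\}t^2\lambda_1^2/2$.

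**Upper bounds in (c) and (d).** Put $h=L/n$, $H=h\beta^2$ and $a=\min(1,h/\log\beta)$. Let $Q=q\gamma^2\in\mathcal Q$ satisfy $I(Q)=\int F(q)\,d\gamma^2\le h$, where $F(q)=q\log q-q+1$.

For $M\ge e^2$, let $Q'$ be the restriction of $Q$ to $\{q>M\}$. Its mass satisfies $\alpha\le h/(\log M-1)$. The function $u=q1\{q\le M\}-1$ satisfies $u^2\le2MF(q)$. Since $1-B\le1/\beta$, we have $\|\int\xi u\,d\gamma^2\|^2\le\beta^{-2}\int u^2d\gamma^2$. Hence
$$\sqrt{\omega(Q)}\le\Big\|\int\xi\,dQ'\Big\|+\frac{\sqrt{2Mh}}\beta. \tag{16}$$
For (c), take $M=H/\log^3H$ and bound the first term by $\alpha$.

For (d), let
$$r(x)=\int g(x-x')^2d\gamma(x')=(1+2\beta^2)^{-1/2}e^{-\beta^2x^2/(1+2\beta^2)}.$$
Choose $z_\alpha$ with $\gamma[-z_\alpha,z_\alpha]=\alpha$. The marginals of $Q'$ are dominated by $\gamma$, so the Cauchy–Schwarz inequality gives, uniformly in $\alpha$,
$$\Big\|\int\xi\,dQ'\Big\|^2\le\int\frac{r(x)+r(y)}2\,dQ'\le\int_{-z_\alpha}^{z_\alpha}r\,d\gamma=\{1+o(1)\}\frac{\mathcal E(\alpha)}{2\beta}.$$
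If $a<1$, insert this in (16) with $M=\beta/\log^2\beta$, and use the concavity of $\mathcal E$. If $a=1$, apply the same bound to all of $Q$, and use $\|m\otimes m\|\le1/\beta$.

**Lower bound in (c).** Let $\alpha=(1-\varepsilon)h/\log H$. Considering $H\le\sqrt\beta$ and $H>\sqrt\beta$ separately shows that $\alpha\beta\to0$.

Let $\mathcal I$ be the centered interval of $\gamma$-mass $\varepsilon/\beta$, and put $u=(\beta/\varepsilon)1_{\mathcal I}-1$. For large $n$, the density $q=1+\alpha u(x)u(y)$ defines a law $Q\in\mathcal Q$.

The square $\mathcal I^2$ contributes at most $\{1+o(1)\}\alpha\log H$ to $\int F(q)\,d\gamma^2$. Elsewhere $F(q)\le|q-1|$, which contributes at most $4\alpha$. Thus $I(Q)\le h$ for large $n$, while
$$\sqrt{\omega(Q)}=\alpha\Big\|\int\psi u\,d\gamma\Big\|^2\ge\alpha(1-C\varepsilon-\|m\|)^2.$$
Let $n\to\infty$ and then $\varepsilon\to0$.

**Lower bound in (d).** Let $\alpha=(1-\varepsilon)a$ and $z=z_\alpha$. Then $z$ is bounded and $z\beta\to\infty$. Divide $[-z,z]$ into $\lceil\alpha\beta\log\beta\rceil$ cells of equal mass $w$. Their lengths are $o(1/\beta)$. Treat the complement of $[-z,z]$ as one further cell.

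Draw $X\sim\gamma$, and draw $Y$ from $\gamma$ conditioned on the cell of $X$. The joint law $Q$ is in $\mathcal Q$, and $I(Q)\le\alpha\{\log(1/w)+1\}\le h$ for large $n$. Moreover,
$$\Big\|\int\xi\,dQ\Big\|^2\ge\iint_{[-z,z]^2}e^{-\{\beta|x-x'|+o(1)\}^2}d\gamma(x)\,d\gamma(x')\sim\frac{\sqrt\pi}\beta\int_{-z}^z\phi^2=\frac{\mathcal E(\alpha)}{2\beta}.$$
Since $\|m\otimes m\|^2\le\beta^{-2}=o(a/\beta)$ and $\mathcal E(\alpha)\ge(1-\varepsilon)\mathcal E(a)$, the result follows. ∎

## Appendix E Proofs of Proposition 1 and Theorem 3

Let $z=\Phi^{-1}(1-\delta)$. Raising the truncation level from $1/(2n)$ to $\delta$ clips the scores to $[-z,z]^2$, which changes at most $Cn\delta$ observations.

Let $V$ and $V_\delta$ be the sums of $\xi(\hat Z_i)/n$ over these observations, before and after clipping. Then $\tilde\omega(\delta)=\|\hat A_\delta\|^2$, where
$$\hat A_\delta=\hat A-V+V_\delta,\qquad\|V\|\le\|V_\delta\|\le C\delta. \tag{17}$$
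The first inequality holds because clipping does not increase distances.

**Proof of Proposition 1.** With $v_r$ as in Appendix B, put $W=n^{-1}\sum_r\|\psi(X_{(r)})-\chi(v_r)\|$. By (7),
$$EW\le\frac Cn\sum_r\frac\beta{\sqrt{n\bar u_r}}\le\frac{C\beta}{\sqrt n}.$$
Sorting is 1-Lipschitz, so $W$ is a $\beta/\sqrt n$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $W\le C\beta\sqrt{t/n}$ with probability at least $1-e^{-t}$. The same holds for the corresponding quantity $W'$ built from $Y$.

Finally, $\|\hat A_\delta-\mu\|\le W+W'+\|N\|+C\delta$. Bernstein's inequality and $\|N\|\le2$ give $\|N\|\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$. ∎

**Proof of Theorem 3: sufficiency.** Suppose $\kappa<\min\{\kappa^*(\tau),2/3\}$. The kernel is positive, and each clipped point has a coordinate equal to $\pm z$. Using (1), $z=o(\beta)$ and $\phi(z)\le C\delta\sqrt\ell$, we get
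$$\|V_\delta\|^2\le\langle V_\delta,\hat A_\delta+m\otimes m\rangle\le\|V_\delta\|\|\hat A_\delta\|+C\delta^2\sqrt\ell/\beta^2.$$
With (17), this gives $\sqrt{\tilde\omega}\le3\sqrt{\tilde\omega(\delta)}+n^{-1/3}$. By Lemma 1, with probability tending to one, all $k\in D$ satisfy $\tilde\omega_k(\delta)\ge cn^{-\kappa}$.

For $k\notin D^+$, (17) gives $\tilde\omega_k(\delta)\le2\tilde\omega_k+8\|V_\delta\|^2$. By Lemma 2, with probability tending to one, the first term is $o(n^{-\kappa})$ for all such $k$.

To bound the second term, cover the clipped observations by four tail strips. A strip contains $j\le Cn\delta$ observations that share one clipped coordinate. Their other coordinates are a sample without replacement from the clipped scores.

Cover $[-z,z]$ by $O(\beta\sqrt\ell)$ cells of length $1/\beta$, and let $N_i$ be the cell counts of this sample. The contribution of the strip has squared norm at most $Cn^{-2}\sum_iN_i^2$. Since $\delta\le1/\beta$, we have $EN_i\le C_0j/\beta$.

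Chernoff's bound holds for sampling without replacement (Hoeffding, 1963). So the total count in any given $s$ cells exceeds $2C_0sj/\beta+t$ with probability at most $e^{-t}$. Take $t=2L+C\beta\sqrt\ell$ and a union bound over all sets of cells. With probability at least $1-e^{-2L}$,
$$\sum_i(N_i-2C_0j/\beta)_+\le t,\qquad\text{and hence}\qquad\sum_iN_i^2\le C(j^2/\beta+t^2).$$
With probability tending to one, we therefore have, for all $k\notin D^+$,
$$\|V_\delta\|^2\le C\min\Big\{\delta^2,\ \frac{\delta^2}\beta+\frac{L^2+\beta^2\ell}{n^2}\Big\}=o(n^{-\kappa}).$$
Here the second entry is used for $\tau\le5/6$, and the first for $\tau>5/6$. Every active predictor thus ranks above every predictor outside $D^+$.

**Proof of Theorem 3: necessity.** If $\kappa>\kappa^*(\tau)$, apply Theorem 1(ii). Suppose instead that $\kappa>2/3$.

Put $a=\delta/2$ and let $Y\sim\gamma$. With probability $a$, set $X_1=\Phi^{-1}(a\Phi(Y))$. Otherwise draw $X_1$ independently from $\gamma$ conditioned to exceed $\Phi^{-1}(a)$. Let the other predictors be independent standard normal. Then $X_1\sim\gamma$ and
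$$\omega_1=a^2\|U_0-m_0\otimes m\|^2,$$
where $U_0$ and $m_0$ are the means of $\xi(X_1,Y)$ and $\psi(X_1)$ in the first branch.

The map $y\mapsto\Phi^{-1}(a\Phi(y))$ has derivative at most $C\phi(y)/\Phi(y)$, which is bounded on $[-1,1]$. Hence $\|U_0\|^2\ge c/\beta$. The density of $X_1$ in this branch is at most $C\sqrt\ell$, so $\|m_0\otimes m\|^2\le C\sqrt\ell/\beta^2$. It follows that, for large $n$,
$$\omega_1\ge c\delta^2/\beta\ge cn^{-2/3}/\ell\ge n^{-\kappa}.$$

With probability tending to one, fewer than $n\delta$ observations come from the first branch, and all of them receive the score $-z$. Redraw their $X_1$-values independently from $\gamma$ conditioned to lie below $\Phi^{-1}(a)$. On this event no truncated score changes. After the redraw all variables are independent, so by symmetry $P(1\in\hat D)\le d/p+o(1)\to0$. ∎
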